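\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\LR}{L_{\mathrm{ReLU}}}

\title{Understanding Superposition Exactly:\\ The Optimal One-Layer Autoencoder Is a Hash Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are believed to store many sparse features in few neurons, a phenomenon called superposition. Its standard model is an autoencoder that compresses $n$ features linearly into $m$ neurons and reads each one back through a linear function and an activation. Elhage et al.\ (2022) asked whether a model of superposition can be solved in closed form. For ReLU activations with untied weights, even the order of the optimal loss was known only up to a logarithm, and only under the assumption that interference between features is Gaussian.

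We give a closed-form solution. Suppose that each feature is active with probability $p$, that active features are standard Gaussian, and that $m$ divides $n$. Then the optimal loss over all weights and all activation functions is exactly $np-m(1-(1-p)^{n/m})$. It is approached by hashing each feature to a single neuron. In the sparse regime, nearly orthogonal representations have about twice this loss or more. For the original uniform features, with arbitrary frequencies and importances, we show that the best hash table determines the optimal loss up to constant factors in width and loss, and that untied ReLU networks match it. This removes the logarithm and gives the scaling exponents for power-law features. The main tool is a rank inequality that survives the truncation of large entries.
\end{abstract}

\section{Introduction}
A layer of $m$ neurons can carry many more than $m$ features if few of them are active at once. This is called \emph{superposition}. It is a working hypothesis of mechanistic interpretability \cite{Elhage} and a proposed explanation of neural scaling laws \cite{LLG}. Much of its theory concerns the following model, due to Elhage et al.\ \cite{Elhage}.

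The input $x\in\R^n$ has coordinates $x_i=\eta_iU_i$, with all of these variables independent. The indicator $\eta_i$ equals $1$ with probability $p_i\in(0,1)$, the \emph{frequency} of feature $i$. The \emph{magnitudes} $U_i$ are identically distributed and almost surely nonzero. We write $S=\{i:\eta_i=1\}$ for the set of active features. A \emph{network of width $m$} consists of matrices $W\in\R^{m\times n}$ and $V\in\R^{n\times m}$ and measurable activations $\phi_i:\R\to\R$. Given \emph{importances} $I_1\ge\dots\ge I_n>0$, its loss is
\begin{equation}\label{eq:loss}
\sum_{i=1}^n I_i\,\E\big[(x_i-\phi_i((VWx)_i))^2\big].
\end{equation}
Let $L(m)$ be the infimum of \eqref{eq:loss} over all networks of width $m$. Let $\LR(m)$ be the infimum over those with $\phi_i(y)=\max(0,y+b_i)$. The weights are \emph{tied} if $V=W^\top$. The features are \emph{identical} if $p_i=p$ and $I_i=1$ for all $i$, and in that case we put $k=np$.

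\subsection*{Closed-Form Solutions and Capacity}
Linear autoencoders are solved by principal component analysis \cite{BH} and gain nothing from superposition. One of the open questions in \cite{Elhage} is whether some model of superposition also has a closed-form solution. That paper treats $n=2$, $m=1$, and Chen et al.\ \cite{Chen} find critical points for $m=2$ in a sparse limit. Scherlis et al.\ \cite{Scherlis} analyze a different model, with a scalar quadratic output, using the \emph{capacity} of a feature. For $G=VW$ and $i\in S$, we write this quantity as
\[
C_i(S)=\frac{G_{ii}^2}{\sum_{j\in S}G_{ij}^2},\qquad\text{with } C_i(S)=0\text{ if }G_{ii}=0 .
\]
Capacities obey a budget that is also known from multiuser detection.

\begin{lemma}[\cite{VAT,Scherlis}]\label{lem:budget}
If $G$ has rank at most $m$, then $\sum_{i=1}^n C_i([n])\le m$.
\end{lemma}

\noindent This inequality describes an input in which every feature is active. It does not account for sparsity.

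\subsection*{Bounds for Nonlinear Activations}
The closest earlier work is that of Cowsik, Dolev and Infanger \cite{CDI}, on untied ReLU networks with identical features and magnitudes uniform on $[0,1]$. They observe that the interference $\sum_{j\ne i}G_{ij}x_j$ in large trained networks looks Gaussian, with the same law for every $i$. Taking this as an ansatz, they derive
\begin{equation}\label{eq:cdi}
\Omega(k^2/m)\ \le\ \text{loss}\ \le\ O\big((k^2/m)\ln(1/p)\big)\qquad (k\ll m\ll n).
\end{equation}
Under the same ansatz, they argue that other elementwise activations and filtering operations help little. Basu Roy Chowdhury and Weiner give rigorous bounds on the \emph{gain}, which is $\E\|x\|_2^2$ minus the loss. For Gaussian magnitudes their result reads as follows.

\begin{theorem}[\cite{BW}]\label{thm:bw}
Take identical features, tied weights and $\phi_i(y)=y^q$ with $q$ odd. For large $m$ and $n>m^q$, the optimal gain is $\Omega_q(\min(pm^q,mp^{1/q}))$ and $O_q(\min(pm^q,m))$.
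\end{theorem}

\noindent Their $O(m)$ bound holds for every activation, but it gives no lower bound on the loss when $k\ll m$. For unequal frequencies $p_i\propto i^{-\alpha}$, Liu, Liu and Gore \cite{LLG} study the loss of tied ReLU networks by experiment and heuristic argument.

\subsection*{Hash Tables as Autoencoders}
Superposition is usually pictured as a family of nearly orthogonal directions. Feature hashing \cite{Weinberger} is the opposite extreme, in which a map $h:[n]\to[m]$ sends each feature to one bucket. Suppose that each bucket retains only its first active feature, which is also its most important one. The expected importance lost is
\[
\cost(h)=\sum_{i=1}^n I_ip_i\Big(1-\prod_{j<i:\ h(j)=h(i)}(1-p_j)\Big).
\]
Let $H(m)$ be the minimum of $\cost(h)$ over all $h:[n]\to[m]$.

\subsection*{Main Results}
Our first theorem solves the model with Gaussian magnitudes and learned activations. Put $\lambda_i=\ln\frac1{1-p_i}$ and $I_{n+1}=0$, and define
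\[
R(m)=\sum_{j=1}^n(I_j-I_{j+1})\int_0^\infty e^{-\ell}\Big(\sum_{i\le j}\min(\ell,\lambda_i)-m\ell\Big)_+d\ell .
\]

\begin{theorem}\label{thm:exact}
Let the magnitudes be standard Gaussian. If the features are identical and $m$ divides $n$, then
\begin{equation}\label{eq:exact}
L(m)=H(m)=np-m\big(1-(1-p)^{n/m}\big).
\end{equation}
For arbitrary $n$, $m$, frequencies and importances,
\[
R(m)\le L(m)\le H(m)\le R(m)+\tfrac18\,I_1\,m\max_i\lambda_i^2 .
\]
If the features form consecutive groups of $m$, each with a common frequency and importance, then $R(m)=L(m)=H(m)$. All of these statements remain true if the weights must be tied, or if the activations are also told the set $S$.
\end{theorem}

Formula \eqref{eq:exact} holds at every finite size and every sparsity. As $p\to1$ it becomes the principal component loss $n-m$. As $p\to0$ with $\kappa=k/m$ fixed, the gain tends to $m(1-e^{-\kappa})$, which is the sharp form of the $O(m)$ bound in Theorem \ref{thm:bw}. The bound $L(m)\le H(m)$ holds for every magnitude law with second moment $1$, so \eqref{eq:exact} is also the exact worst case over such laws.

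For $k\ll m\ll n$ the optimal loss is about $k^2/(2m)$. Nearly orthogonal representations have loss at least about $k^2/m$, whatever their activations (Proposition \ref{prop:orth}). So the usual picture of superposition does not describe the optimum.

Our second theorem returns to the data of \cite{Elhage,CDI} and to ReLU networks.

\begin{theorem}\label{thm:relu}
Let the magnitudes be uniform on $[0,1]$. There is a universal constant $c>0$ such that, for all $n$, all $m\ge2$, and all frequencies and importances,
\[
c\,H(4m)\le L(m)\le \LR(m)\le \tfrac13H(\lfloor m/2\rfloor).
\]
For identical features and $n\ge2m$, both $L(m)$ and $\LR(m)$ are $\Theta(k\min(1,k/m))$. The lower bounds remain true if each $\phi_i$ is also told $S$ and one bit that depends arbitrarily on $x$.
\end{theorem}

This closes the gap in \eqref{eq:cdi} without the ansatz. It also proves that the choice of activation affects only constant factors in width and loss, for every profile of frequencies and importances. The extra bit covers any rule for filtering outputs, including top-$k$ selection. Section \ref{sec:power} derives scaling laws from both theorems.

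The results concern the optimum, and we make no claim about what gradient descent finds. We approach the infima with growing weights. For identical features, Appendix \ref{app:disc} attains the order in Theorem \ref{thm:relu} with polynomial weights, and with bounded weights when $k\ge1$ and $n/m\le p^{-1+\varepsilon}$. We do not determine the exact constant for ReLU. Our lower bounds apply to tied ReLU networks, but our ReLU constructions are untied.

\subsection{Preliminaries}
We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$. When $G_{ii}\neq0$, we put
\[
a_{ij}=G_{ij}^2/G_{ii}^2,\qquad \bar a_{ij}=\min(1,a_{ij}).
\]
Our lower bounds go through the expected capacity that the active features lack:
\[
J(G)=\E\sum_{i\in S}I_i\,(1-C_i(S)).
\]
We often use the identity
\begin{equation}\label{eq:int}
\int_0^\infty e^{-\ell}\min(\ell,z)\,d\ell=1-e^{-z}\qquad(z\ge0),
\end{equation}
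whose right side equals $p_i$ when $z=\lambda_i$.

\subsection{Proof Techniques}
The usual tool for interference is the Welch bound \cite{Welch}, which shows that $\sum_{j}a_{ij}$ is large on average. This controls the variance of the interference, and under a Gaussian ansatz the variance is all that matters. For sparse inputs it is not enough. However large $a_{ij}$ is, feature $j$ harms feature $i$ only when it is active, and then by a bounded amount. A network could therefore hide the variance in a few huge entries.

We prove a version of the Welch bound for the truncated entries $\bar a_{ij}$, with no loss in the constant. It uses the radial isotropic position of Barthe \cite{Barthe} and Forster \cite{Forster}. We then express the expected capacity through the Laplace transform of the interference, and apply the truncated bound on each level set of that transform. Both steps are tight for balanced hashing, which is why the answer is exact.

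Section \ref{sec:sketch} states the bounds on $J(G)$ and outlines their proofs, which appear in full in the Appendix. Section \ref{sec:main} deduces the theorems. Section \ref{sec:power} evaluates them on power-law features.

\section{Sketch of Bounding the Capacity of the Active Features}\label{sec:sketch}

\subsection{Bounding a single row of $G$}

\begin{lemma}\label{lem:row}
Let $G$ be a real $n\times n$ matrix of rank at most $m$ with no zero on its diagonal, and let $y_1,\dots,y_n>0$. Then some index $i$ satisfies
\[
\sum_{j=1}^n y_j\bar a_{ij}\ \ge\ \frac1m\sum_{j=1}^ny_j .
\]
\end{lemma}

Write $G_{ij}=\langle v_i,w_j\rangle$. After passing to a subspace, we change basis so that the \emph{directions} of the $w_j$ are isotropic. We then choose the $i$ for which $w_i$ is shortest. For this row, $a_{ij}$ is at least the squared cosine between $v_i$ and $w_j$. Squared cosines are unaffected by truncation, and isotropy determines their weighted sum.

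\subsection{Obtaining bounds on $J(G)$}
The next lemma is a sparse form of Lemma \ref{lem:budget}, which it recovers as all $p_i\to1$.

\begin{lemma}\label{lem:cap}
If $G$ is a real $n\times n$ matrix of rank at most $m$, then
\[
\E\sum_{i\in S}C_i(S)\ \le\ \int_0^\infty e^{-\ell}\min\Big(m\ell,\ \sum_{i=1}^n\min(\ell,\lambda_i)\Big)d\ell\ \le\ m\Big(1-\prod_{i=1}^n(1-p_i)^{1/m}\Big).
\]
\end{lemma}

The proof writes the left side as $\int e^{-\ell}N(\ell)\,d\ell$, where $N(\ell)$ measures the features whose log-Laplace transform is at most $\ell$ in absolute value. Lemma \ref{lem:row}, applied to a rescaling of $G$ that depends on $\ell$, gives $N(\ell)\le m\ell$.

When frequencies and importances vary widely, the additive error in Theorem \ref{thm:exact} can exceed the loss. For that case we convert any low-rank matrix into a hash table.

\begin{lemma}\label{lem:round}
If $G$ is a real $n\times n$ matrix of rank at most $m$, then $H(4m)\lesssim J(G)$.
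\end{lemma}

Here we set a threshold at each scale of importance. Features below their threshold are hashed at random. Each remaining feature stands out over an interval of scales, and features with disjoint intervals share a bucket. Lemma \ref{lem:row} charges the resulting collisions to $J(G)$.

\section{Proof of Main Results from Capacity Bounds}\label{sec:main}
Two more lemmas connect the loss to $J(G)$ and to $\cost(h)$.

\begin{lemma}\label{lem:loss}
Let $G=VW$. With standard Gaussian magnitudes the loss is at least $J(G)$, even if the activations are told $S$. With uniform magnitudes it is at least $J(G)/100$, even if each activation is told $S$ and one arbitrary bit.
\end{lemma}

\begin{lemma}\label{lem:build}
Let $h:[n]\to[m]$ and $\E U_i^2<\infty$. There are tied networks of width $m$ whose losses converge to $\E[U_i^2]\cost(h)$. With uniform magnitudes, there are ReLU networks of width $2m$ whose losses converge to $\cost(h)/3$.
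\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If $i\in S\cap[j]$, then $C_i(S)\le C_i(S\cap[j])$. Summation by parts therefore gives
\[
J(G)\ge\sum_{j=1}^n(I_j-I_{j+1})\Big(\sum_{i\le j}p_i-\E\sum_{i\in S\cap[j]}C_i(S\cap[j])\Big).
\]
Apply Lemma \ref{lem:cap} to each leading $j\times j$ submatrix and use \eqref{eq:int}. This shows that
\begin{equation}\label{eq:JR}
J(G)\ge R(m)\ge\sum_{j=1}^n(I_j-I_{j+1})\Big(\sum_{i\le j}p_i-m(1-e^{-z_j})\Big),\qquad z_j=\frac1m\sum_{i\le j}\lambda_i .
\end{equation}
Lemmas \ref{lem:loss} and \ref{lem:build} now give $R(m)\le L(m)\le H(m)$, including the two variants.

For a map $h$, let $z_{b,j}=\sum_{i\le j:\,h(i)=b}\lambda_i$ be the load of bucket $b$ after $j$ features. The mean of these loads over $b$ is $z_j$. Among the first $j$ features, the number retained equals the number of buckets with an active feature. Hence
\begin{equation}\label{eq:cost}
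\cost(h)=\sum_{j=1}^n(I_j-I_{j+1})\Big(\sum_{i\le j}p_i-\sum_{b=1}^m(1-e^{-z_{b,j}})\Big).
\end{equation}
Place each feature in turn in a least loaded bucket. The loads then always lie in an interval of length $\max_i\lambda_i$, so Taylor's theorem gives
\[
\sum_b e^{-z_{b,j}}-me^{-z_j}\le\tfrac12\sum_b(z_{b,j}-z_j)^2\le\tfrac18\,m\max_i\lambda_i^2 .
\]
Comparing \eqref{eq:JR} with \eqref{eq:cost} proves the additive bound.

If the features form groups of $m$, put one member of each group in each bucket. Then $I_j\ne I_{j+1}$ only when $m$ divides $j$, and for such $j$ all loads are equal. Thus $\cost(h)\le R(m)$, which forces equality throughout. For identical features, \eqref{eq:cost} evaluates to \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
The lower bound follows from Lemmas \ref{lem:loss} and \ref{lem:round}, and the upper bound from Lemma \ref{lem:build}. Now take identical features and $\rho=n/m\ge2$. By \eqref{eq:JR},
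\[
J(G)\ge np-m(1-(1-p)^\rho)=n\int_0^p\big(1-(1-s)^{\rho-1}\big)ds\ge\frac k2\big(1-e^{-\rho p/4}\big)\gtrsim k\min(1,k/m).
\]
In a balanced table with $\lfloor m/2\rfloor$ buckets, each feature shares its bucket with at most $3\rho$ others. So $H(\lfloor m/2\rfloor)\le k\min(1,3k/m)$.
\end{proof}

\section{Evaluation on Power-Law Features}\label{sec:power}
Fix $c_0\in(0,1)$ and let $p_i=c_0i^{-\alpha}$. The proofs for this section are in Appendix \ref{app:power}.

\subsection{Equal Importances}
Here Theorem \ref{thm:exact} determines the prefactor of the scaling law as well as its exponent.

\begin{corollary}\label{cor:zipf}
Let the magnitudes be standard Gaussian, $I_i=1$ and $\alpha>1$. As $m\to\infty$ and $n/m\to\infty$,
\[
L(m)=(1+o(1))\,\frac{c_0^2}{4\alpha-2}\Big(\frac{\alpha}{\alpha-1}\Big)^{2\alpha}m^{1-2\alpha}.
\]
\end{corollary}

\noindent The matching network gives a private neuron to each of the first $(1-1/\alpha+o(1))m$ features. All other features share the remaining neurons. Private buckets for frequent items are familiar from learned sketches \cite{HIKV}.

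\subsection{Power-Law Importances}

\begin{corollary}\label{cor:exp}
Let the magnitudes be uniform and $I_i=i^{-\beta}$, where $\alpha>0$, $\beta\ge0$ and $\alpha+\beta>1$. Let $m\ge2$, and let $n$ be large enough in terms of $m,\alpha,\beta$. Up to factors depending on $\alpha,\beta,c_0$, both $L(m)$ and $\LR(m)$ equal
\[
\begin{cases}
m^{1-2\alpha-\beta}&\text{if }2\alpha+\beta>2,\\
m^{-1}\ln m&\text{if }2\alpha+\beta=2,\\
m^{1-\beta/(1-\alpha)}&\text{if }2\alpha+\beta<2.
\end{cases}
\]
\end{corollary}

A network that keeps only the first $m$ features has loss of order $m^{1-\alpha-\beta}$. In every regime, superposition improves on this by a power of $m$. For $\beta=0$ and skewed frequencies, \cite{LLG} suggests the decay $m^{2-2\alpha}$ for trained tied networks. Corollary \ref{cor:exp} shows that untied networks can reach $m^{1-2\alpha}$, and that no network of the form \eqref{eq:loss} has a larger exponent.

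\newpage
\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

Appendix \ref{app:disc} discusses the size of the weights, and Appendix \ref{app:orth} treats nearly orthogonal representations. Appendix \ref{app:cap} proves Lemmas \ref{lem:row} and \ref{lem:cap}, and Appendix \ref{app:round} proves Lemma \ref{lem:round}. Appendix \ref{app:loss} proves Lemmas \ref{lem:loss} and \ref{lem:build}. Appendix \ref{app:power} proves the two corollaries.

\section{Discussion of the Size of the Weights}\label{app:disc}
With equal importances, the large weights in Theorem \ref{thm:exact} serve only to signal which feature is active. If the activations are told $S$, then hashing with weights in $\{0,1\}$ attains $H(m)$ exactly. Each active feature simply outputs the mean of the active features in its bucket. For ReLU networks, which are not told $S$, the logarithm in \eqref{eq:cdi} can be removed with moderate weights.

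\begin{proposition}
Take identical features, uniform magnitudes and $n\ge2m\ge6$.
\begin{enumerate}
\item[(a)] Some ReLU network has integer weights of size $O((n/m)^2)$ and loss $O(k\min(1,k/m))$.
\item[(b)] Let $\varepsilon\in(0,1)$, $k\ge1$ and $n/m\le p^{-1+\varepsilon}$. Some ReLU network has loss $O_\varepsilon(k^2/m)$, and all columns of $W$ and rows of $V$ have Euclidean norm at most $2$.
\end{enumerate}
\end{proposition}

\begin{proof}
All biases are zero.

(a) Spread the features evenly over $\lfloor m/3\rfloor$ buckets, and number them $1,2,\dots$ within each bucket. As in the singleton test of \cite{Ganguly}, a bucket stores $\sum x_j$, $\sum jx_j$ and $\sum j^2x_j$. Feature $i$ reads $\sum_j(1-(i-j)^2)x_j$. Its output lies in $[0,x_i]$, and equals $x_i$ unless another feature in the bucket is active. That event is independent of $x_i$ and has probability $O(k/m)$.

(b) Put $\kappa=k/m$, $\rho=n/m$ and $t=\lceil2/\varepsilon\rceil+2$. We may assume that $\kappa$ is small in terms of $\varepsilon$, since otherwise the zero network suffices. Choose a prime $q$ with $\kappa^{-1/2}/2\le q\le\kappa^{-1/2}$, so that $q^2\le m$. Spread the features evenly over $\lfloor m/q^2\rfloor$ blocks, each with $q^2$ neurons indexed by $\mathbb F_q^2$. Since $\rho\le1/p\le\kappa^{-1/\varepsilon}$, a block has at most $3\rho q^2\le q^{t+1}$ features.

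Following DeVore \cite{DeVore}, give the features of a block distinct polynomials $f$ of degree at most $t$. Let $\chi_f$ be the indicator vector of the graph of $f$, and set
\[
w_f=\frac{\chi_f}{\sqrt q},\qquad v_f=\frac{\sqrt q}{q-t}\Big(\chi_f-\frac tq\mathbf 1\Big).
\]
Both have norm at most $2$ for large $q$. Distinct polynomials agree at no more than $t$ points, so $\langle v_f,w_f\rangle=1$ and $-2t/q\le\langle v_f,w_g\rangle\le0$ for $g\ne f$.

An inactive feature therefore outputs $0$. An active feature has error at most $2tZ/q$, where $Z$ counts the other active features in its block. Since $\E Z\le3\kappa q^2\le3$, we have $\E Z^2\le\E Z+(\E Z)^2\le12\kappa q^2$. The loss is at most $48t^2k\kappa$.
\end{proof}

\section{Nearly orthogonal representations are not optimal}\label{app:orth}

\begin{proposition}\label{prop:orth}
Take identical features, standard Gaussian magnitudes and $n>m$, and put $\nu=p(n/m-1)$. Let $\varepsilon\in(0,1)$. Suppose that $G=VW$ has no zero on its diagonal and that $|G_{ij}|\le\varepsilon|G_{ii}|$ for all $j\ne i$. Then, for any activations, the loss is at least $(1-\varepsilon^2)k\nu/(1+\nu)$.
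\end{proposition}

By the Bonferroni inequalities, the optimum \eqref{eq:exact} is at most $k\nu/2$. The ratio of the two losses is thus at least $2(1-\varepsilon^2)/(1+\nu)$.

\begin{proof}
Fix $i$, and let $A=\sum_{j\ne i}\eta_ja_{ij}$ and $\mu=\E A$. Then $\operatorname{Var}A\le\varepsilon^2\mu$. The identity
\[
\frac1{1+A}=\frac1{1+\mu}-\frac{A-\mu}{(1+\mu)^2}+\frac{(A-\mu)^2}{(1+\mu)^2(1+A)}
\]
gives $\E\frac A{1+A}\ge(1-\varepsilon^2)\frac\mu{1+\mu}$. With $c=C_i([n])$ we have $\frac{\mu}{1+\mu}=\frac{p(1-c)}{p+(1-p)c}$, a decreasing convex function of $c$. By Lemma \ref{lem:budget}, the mean of $c$ over $i$ is at most $m/n$. Jensen's inequality and Lemma \ref{lem:loss} finish the proof.
\end{proof}

\section{Proofs of Lemma \ref{lem:row} and Lemma \ref{lem:cap}}\label{app:cap}
Given nonzero vectors $w_j$ with weights $y_j>0$, write $y(E)=\sum_{j:\,w_j\in E}y_j$ for a subspace $E$. The following fact is a form of the results of Barthe \cite{Barthe} and Forster \cite{Forster}. We include the standard variational proof.

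\begin{lemma}[Radial isotropic position]\label{lem:forster}
Let $w_1,\dots,w_n\in\R^d$ be nonzero, and let $\theta=y(\R^d)/d$. Suppose that $y(E)<\theta\dim E$ whenever $0<\dim E<d$. Then some invertible $T$ satisfies
\[
\sum_jy_j\frac{(Tw_j)(Tw_j)^\top}{\|Tw_j\|_2^2}=\theta\,\mathrm{Id}.
\]
\end{lemma}

\begin{proof}
We claim that $f(P)=\sum_jy_j\ln(w_j^\top Pw_j)$ attains its minimum over positive definite $P$ with $\det P=1$. Consider a sequence of such matrices that leaves every compact set. Their eigenvalues $e^{t_1}\ge\dots\ge e^{t_d}$ satisfy $\sum_rt_r=0$ and $t_1-t_d\to\infty$. Pass to a subsequence along which the orthonormal eigenbases converge to $e_1,\dots,e_d$.

Let $r(j)$ be the first $r$ with $\langle w_j,e_r\rangle\ne0$, and let $Y_r=\sum_{j:\,r(j)\le r}y_j$. The hypothesis for $\operatorname{span}(e_{r+1},\dots,e_d)$ gives $Y_r>\theta r$ for $1\le r<d$. Hence
\[
f(P)\ge\sum_jy_jt_{r(j)}-O(1)=\sum_{r<d}(t_r-t_{r+1})(Y_r-\theta r)-O(1)\to\infty,
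\]
which proves the claim. At a minimizer, $\sum_jy_jw_jw_j^\top/(w_j^\top Pw_j)$ is a multiple of $P^{-1}$. Take $T=P^{1/2}$ and compare traces.
\end{proof}

\subsection{Proof of Lemma \ref{lem:row}}
\begin{proof}
Write $G_{ij}=\langle v_i,w_j\rangle$ with $v_i,w_j\in\R^m$. The $w_j$ are nonzero because $G_{jj}\ne0$. As in \cite{HKLM}, we first pass to a dense subspace. Among the nonzero subspaces that maximize $y(E)/\dim E$, take one of least dimension. Its ratio $\theta$ is at least $\frac1m\sum_jy_j$.

Keep only the indices with $w_j\in E$, and project their vectors $v_j$ orthogonally onto $E$. By the choice of $E$, Lemma \ref{lem:forster} applies inside $E$. Replace $w_j$ by $Tw_j$ and $v_j$ by $T^{-\top}v_j$. None of this changes the remaining entries of $G$.

Let $i$ be a remaining index with $\|w_i\|_2$ smallest. For every remaining $j$, the Cauchy--Schwarz inequality gives $0<G_{ii}^2\le\|v_i\|_2^2\|w_j\|_2^2$. Therefore
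\[
a_{ij}\ge c_j:=\frac{\langle v_i,w_j\rangle^2}{\|v_i\|_2^2\,\|w_j\|_2^2}.
\]
Since $c_j\le1$, we also have $\bar a_{ij}\ge c_j$. Isotropy gives $\sum_jy_jc_j=\theta$, where the sum is over the remaining indices.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cap}}
\begin{proof}
The second inequality follows from $\min(\ell,\lambda_i)\le\lambda_i$ and \eqref{eq:int}. For the first, deleting the indices with $G_{ii}=0$ cannot decrease the left side or increase the right side. So we assume that there are none. Define
\[
\Lambda_j(u)=-\ln\E e^{-u\eta_j}=-\ln(1-p_j+p_je^{-u}),\qquad D_i(u)=\sum_{j=1}^n\Lambda_j(a_{ij}u).
\]
The function $\Lambda_j$ is increasing and concave, with $\Lambda_j(0)=0$ and limit $\lambda_j$. Its derivative is $\Lambda_j'(u)=p_je^{-u}e^{\Lambda_j(u)}$. Using $1/A=\int_0^\infty e^{-uA}du$, independence and $a_{ii}=1$, we obtain
\[
\E[\eta_iC_i(S)]=\int_0^\infty p_ie^{-u}\prod_{j\ne i}e^{-\Lambda_j(a_{ij}u)}\,du=\int_0^\infty e^{-D_i(u)}\Lambda_i'(u)\,du .
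\]
Now write $e^{-D}=\int_0^\infty e^{-\ell}\mathbf 1[D\le\ell]\,d\ell$. Since $D_i$ is increasing, Fubini's theorem gives
\[
\E\sum_{i\in S}C_i(S)=\int_0^\infty e^{-\ell}N(\ell)\,d\ell,\qquad N(\ell)=\sum_{i=1}^n\sup\{\Lambda_i(u):D_i(u)\le\ell\}.
\]
Because $\Lambda_i\le D_i$ and $\Lambda_i\le\lambda_i$, we have $N(\ell)\le\sum_i\min(\ell,\lambda_i)$. It remains to show that $N(\ell)\le m\ell$ for $\ell>0$.

Take any $u_1,\dots,u_n>0$ with $D_j(u_j)\le\ell$ for every $j$. Apply Lemma \ref{lem:row} with weights $y_j=\Lambda_j(u_j)$ to the matrix $(G_{ij}/\sqrt{u_j})$, whose squared ratios are $a_{ij}u_i/u_j$. We obtain an index $i$ such that
\[
\frac1m\sum_j\Lambda_j(u_j)\le\sum_j\min\Big(1,\frac{a_{ij}u_i}{u_j}\Big)\Lambda_j(u_j)\le\sum_j\Lambda_j(a_{ij}u_i)=D_i(u_i)\le\ell .
\]
The second step uses $\min(1,t)\Lambda_j(u)\le\Lambda_j(tu)$, which holds by concavity for $t\le1$ and by monotonicity for $t\ge1$. Taking the supremum over each $u_j$ gives $N(\ell)\le m\ell$.
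\end{proof}

\section{Proof of Lemma \ref{lem:round}}\label{app:round}
We first sum Lemma \ref{lem:row} over rows. Take a set of indices with $G_{ii}\ne0$, and positive weights $y_i$ on it with total $Y$. Repeatedly remove the index that Lemma \ref{lem:row} provides for the remaining principal submatrix. If the remaining weight is $Y_i$ just before $i$ is removed, then $\sum_jy_j\bar a_{ij}\ge Y_i/m$. Since $\sum_iy_iY_i\ge Y^2/2$, we get
\begin{equation}\label{eq:turan}
\sum_{i\ne j}y_iy_j\bar a_{ij}\ \ge\ \frac{Y^2}{2m}-\sum_iy_i^2 ,
\end{equation}
where the sum on the left is over ordered pairs.

\begin{proof}[Proof of Lemma \ref{lem:round}]
Round each importance down to a power of $4$, so that $I_i=4^{s_i}$ with $s_i\in\mathbb Z$. This preserves the order, does not increase $J(G)$, and decreases $H$ by a factor of at most $4$.

\emph{Reduction to pairs.} For $G_{ii}\ne0$, let $A=\sum_{j\ne i}\eta_ja_{ij}$ and $d_i=\sum_{j\ne i}p_j\bar a_{ij}$. Then
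\[
\E\frac A{1+A}\ge\frac12\E\min(1,A)\ge\frac12\E\Big[1-\prod_{j\ne i}(1-\eta_j\bar a_{ij})\Big]\ge\frac{1-e^{-d_i}}2\ge\frac{\min(1,d_i)}4 .
\]
Let $X$ be the set of $i$ with $G_{ii}=0$ or $d_i>1$, and let $F=[n]\setminus X$. With $\omega_{ij}=p_ip_j\min(I_i,I_j)$, it follows that
\[
4J(G)\ge\sum_{i\in X}I_ip_i+\Psi,\qquad \Psi=\sum_{i,j\in F,\ i\ne j}\omega_{ij}\bar a_{ij}.
\]
Put all of $X$ in one bucket, at cost at most $\sum_{i\in X}I_ip_i$. By the union bound, the cost of any other bucket is at most the sum of $\omega_{ij}$ over its unordered pairs. It suffices to place $F$ in $4m-1$ buckets so that these sums total $O(\Psi)$. This is trivial if $|F|<3m$, so assume otherwise.

\emph{Thresholds.} For $i\in F$ and $s\in\mathbb Z$, put $q_i=2^{s_i}p_i$ and $f_i(s)=q_i2^{-|s-s_i|}$. Then $\omega_{ij}=q_iq_j2^{-|s_i-s_j|}$. Let $\tau_s$ be the $3m$-th largest of the numbers $f_i(s)$. Each $f_i$ changes by a factor of $2$ per step, so $\tau_s/2\le\tau_{s+1}\le2\tau_s$.

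If $s_i\le s_j$, then $f_i(s)\le q_i2^{s_i-s}$ and $f_j(s)\le q_j2^{s-s_j}$, and these two bounds have product $\omega_{ij}$. So $\min(f_i(s),f_j(s))^2\le\omega_{ij}4^{-|s-s_0|}$ for some real $s_0$ independent of $s$. Summing over $s$ gives at most $3\omega_{ij}$.

For each $s$, choose a set $K_s$ of $3m$ features with $f_i(s)\ge\tau_s$. By \eqref{eq:turan} with unit weights, $\sum_{i\ne j\in K_s}\bar a_{ij}\ge m$. Hence
\begin{equation}\label{eq:tau}
m\sum_s\tau_s^2\le\sum_{i,j\in F,\ i\ne j}\bar a_{ij}\sum_s\min(f_i(s),f_j(s))^2\le3\Psi .
\end{equation}
Call $i\in F$ \emph{light} if $q_i\le\tau_{s_i}$, and \emph{heavy} otherwise.

\emph{Light features.} Consider the light features with $s_i=s$. Let $Q_s$ be the sum of their $q_i$, and let $\Psi_s$ be the part of $\Psi$ that comes from their pairs. By \eqref{eq:turan} with weights $q_i$,
\[
\frac{Q_s^2}{2m}\le\Psi_s+\tau_sQ_s\le\Psi_s+m\tau_s^2+\frac{Q_s^2}{4m}.
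\]
Together with \eqref{eq:tau}, this gives $\sum_sQ_s^2\le16m\Psi$. Hash the light features independently and uniformly into $m$ buckets. The expected sum over colliding pairs is at most
\[
\frac1{2m}\sum_{s,s'}Q_sQ_{s'}2^{-|s-s'|}\le\frac3{2m}\sum_sQ_s^2\le24\Psi ,
\]
so some assignment does at least this well.

\emph{Heavy features.} For heavy $i$, let $\Gamma_i=\{s:f_i(s)>\tau_s\}$. The ratio $f_i(s)/\tau_s$ does not increase as $s$ moves away from $s_i$. So $\Gamma_i$ is an interval containing $s_i$, possibly unbounded. Each $s$ lies in at most $3m-1$ of these intervals. Greedy assignment in order of left endpoints therefore places the heavy features in $3m-1$ buckets, with disjoint intervals in each bucket.

Suppose that $i$ and $j$ share a bucket and that $r=\max\Gamma_i<l=\min\Gamma_j$. Then $f_i(r)=2f_i(r+1)\le2\tau_{r+1}\le4\tau_r$, and likewise $f_j(l)\le4\tau_l$. Thus
\[
\omega_{ij}=f_i(r)f_j(l)2^{r-l}\le16\,\tau_r\tau_l2^{r-l}.
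\]
Within a bucket, $(r,l)$ determines $(i,j)$. Each bucket therefore contributes at most $16\sum_{r<l}\tau_r\tau_l2^{r-l}\le16\sum_s\tau_s^2$. By \eqref{eq:tau}, the heavy buckets contribute at most $144\Psi$ in total.
\end{proof}

\section{Proofs of Lemma \ref{lem:loss} and Lemma \ref{lem:build}}\label{app:loss}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Condition on $S$ and discard the errors on inactive features. For $i\in S$, the activation must estimate $U_i$ from $Y=\sum_{j\in S}G_{ij}U_j$. With Gaussian magnitudes, the least possible mean squared error is $\operatorname{Var}(U_i\mid Y)=1-C_i(S)$.

Now let the magnitudes be uniform, so that $U_i$ has differential entropy $\mathsf h(U_i)=0$. We use three standard facts \cite{CT}:
\begin{itemize}
\item $e^{2\mathsf h(Z)}\le2\pi e\operatorname{Var}Z$.
\item $e^{2\mathsf h(Z+Z')}\ge e^{2\mathsf h(Z)}+e^{2\mathsf h(Z')}$ for independent $Z,Z'$.
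\item Any estimate of $Z$ from an observation $O$ has mean squared error at least $e^{2\mathsf h(Z\mid O)}/(2\pi e)$.
\end{itemize}
One extra bit lowers conditional entropy by at most $\ln2$, so the error on $U_i$ is at least $e^{2\mathsf h(U_i\mid Y)}/(8\pi e)$. If $G_{ii}=0$, this equals $1/(8\pi e)>1/100$.

Otherwise write $Y/G_{ii}=U_i+Z$ and $A=\sum_{j\in S\setminus\{i\}}a_{ij}$, so that $1-C_i(S)=A/(1+A)$. We may assume that $A>0$. Then $e^{2\mathsf h(Z)}\ge A$ and $e^{2\mathsf h(U_i+Z)}\le2\pi e(1+A)/12$. Since $\mathsf h(U_i\mid Y)=\mathsf h(Z)-\mathsf h(U_i+Z)$, the error is at least
\[
\frac3{(2\pi e)^2}\cdot\frac A{1+A}\ge\frac{1-C_i(S)}{100}.
\]
In both cases, weight by $I_i$, sum over $i\in S$ and average over $S$.
\end{proof}

The constructions give the features of a bucket widely separated scales, so that the largest active one survives a collision. In random access communication this is known as the capture effect \cite{Metzner}.

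\begin{proof}[Proof of Lemma \ref{lem:build}]
Let $M>1$, let column $j$ of $W$ be $M^{-j}e_{h(j)}$, and let $V=W^\top$. The activation of feature $i$ first multiplies its input by $M^{2i}$, which gives
\[
Y_i=\sum_{j:\,h(j)=h(i)}M^{i-j}x_j .
\]
It then outputs $Y_i\mathbf 1[|Y_i|\le T]$, where $T>0$ is not an atom of $|U_i|$.

Let $M\to\infty$. If some $j<i$ in the bucket is active, then $|Y_i|\to\infty$ and the output tends to $0$. Otherwise $Y_i\to x_i$, and the output tends to $x_i\mathbf 1[|x_i|\le T]$ almost surely. The squared error is at most $(|x_i|+T)^2$, so dominated convergence applies. Letting $T\to\infty$ afterwards gives the loss $\E[U_i^2]\cost(h)$.

For ReLU, give each bucket the two neurons $\sum_jM^{-j}x_j$ and $\sum_jjM^{-j}x_j$, where the sums run over the bucket. Feature $i$ has bias $0$ and reads the linear combination
\[
Y_i=\sum_{j:\,h(j)=h(i)}M^{i-j}\big(1+2(j-i)\big)x_j .
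\]
The coefficients with $j<i$ are at most $-M$, the coefficient of $x_i$ is $1$, and the others tend to $0$. So $Y_i\to-\infty$ if an earlier feature in the bucket is active, and $Y_i\to x_i$ otherwise. The outputs $\max(0,Y_i)$ are bounded uniformly in $M$, and $\E U_i^2=1/3$. Dominated convergence gives the loss $\cost(h)/3$.
\end{proof}

\section{Proofs of Corollary \ref{cor:zipf} and Corollary \ref{cor:exp}}\label{app:power}

\begin{proof}[Proof of Corollary \ref{cor:zipf}]
Let $\psi(z)=z-1+e^{-z}$. This function is increasing on $[0,\infty)$, satisfies $\psi(z)\sim z^2/2$ as $z\to0$, and gives $p_i=\lambda_i-\psi(\lambda_i)$. Fix $\gamma$ near $\gamma_0=1-1/\alpha$, and put
\[
g=\lfloor\gamma m\rfloor,\qquad \mu=\frac1{m-g}\sum_{g<i\le n}\lambda_i,\qquad B_\gamma=(m-g)\psi(\mu)-\sum_{g<i\le n}\psi(\lambda_i).
\]
Since $\lambda_i\sim c_0i^{-\alpha}$, the ratio $\mu/\lambda_g$ tends to $\frac{\gamma}{(\alpha-1)(1-\gamma)}$. This limit increases with $\gamma$ and equals $1$ at $\gamma_0$. Similarly,
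\[
B_\gamma\sim\frac{c_0^2}2(\gamma m)^{1-2\alpha}\Big(\frac\gamma{(\alpha-1)^2(1-\gamma)}-\frac1{2\alpha-1}\Big).
\]
At $\gamma=\gamma_0$ this is the claimed expression.

If $\gamma<\gamma_0$, then $\mu\le\lambda_g$ for large $m$. Checking $\ell\le\mu$ and $\ell>\mu$ separately shows that
\[
\min\Big(m\ell,\sum_{i\le n}\min(\ell,\lambda_i)\Big)\le\sum_{i\le g}\min(\ell,\lambda_i)+(m-g)\min(\ell,\mu).
\]
By \eqref{eq:int}, $R(m)\ge\sum_{g<i\le n}p_i-(m-g)(1-e^{-\mu})=B_\gamma$.

If $\gamma>\gamma_0$, define $\mu'$ like $\mu$ but with the sum continued to infinity. Then $\mu'\sim\mu$, and $\mu'\ge\lambda_g$ for large $m$. Give the first $g$ features private buckets. Place each later feature $j$ in a least loaded one of the other $m-g$ buckets. We claim that these loads never exceed $\mu'$.

For $j\le m$, feature $j$ enters an empty bucket, and $\lambda_j\le\mu'$. For $j>m$, it enters a bucket of load at most $\mu'-\frac1{m-g}\sum_{i=j}^\infty\lambda_i$. For large $m$ this is at most $\mu'-\lambda_j$, because $\sum_{i=j}^\infty\lambda_i\sim j\lambda_j/(\alpha-1)$ and $m-g\le m/\alpha$. This proves the claim, and \eqref{eq:cost} gives
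\[
H(m)\le(m-g)\psi(\mu')-\sum_{g<i\le n}\psi(\lambda_i)\sim B_\gamma .
\]
Apply Theorem \ref{thm:exact} and let $\gamma\to\gamma_0$ from each side.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Implicit constants in this proof depend on $\alpha,\beta,c_0$. The claimed expression changes by a constant factor when $m$ does, and $H(1)\le\sum_iI_ip_i\lesssim1$. By Theorem \ref{thm:relu}, it is therefore enough to estimate $H(m)$ for $m\ge2$. We compare it with the convergent sum
\[
\Sigma=\sum_{N=4m,\,8m,\,16m,\dots}N^{1-\alpha-\beta}\min\big(1,N^{1-\alpha}/m\big).
\]
The terms equal $N^{2-2\alpha-\beta}/m$ as long as $N^{1-\alpha}\le m$, and decay geometrically after that. If $2\alpha+\beta\le2$, then $0<\alpha<1$ and the change occurs at $N=m^{1/(1-\alpha)}$. So $\Sigma$ has the claimed order in all three cases.

For the lower bound, fix $h$ and a block $(N,2N]$ with $4m\le N\le n/2$. At most $m\lceil N/(4m)\rceil\le N/2$ features of the block have fewer than $N/(4m)$ predecessors from the block in their bucket. Each of the others, when active, is lost with probability at least
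\[
1-(1-p_{2N})^{N/(4m)}\gtrsim\min(1,N^{1-\alpha}/m).
\]
Summing over blocks gives $H(m)\gtrsim\Sigma$ for large $n$.

For the upper bound, give the first $\lfloor m/2\rfloor$ features private buckets and hash the rest uniformly into the other buckets. This shows that
\[
H(m)\lesssim\sum_{i>m/2}i^{-\alpha-\beta}\min\Big(1,\frac1m\sum_{m/2<j<i}j^{-\alpha}\Big).
\]
If $\alpha<1$, the inner sum is $O(i^{1-\alpha})$, and the bound is $O(\Sigma)$. If $\alpha\ge1$, the inner sum is $O(m^{1-\alpha}\ln(4i/m))$, and the bound is $O(m^{1-2\alpha-\beta})=O(\Sigma)$.
\end{proof}

\end{document}
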